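# How good are the cuts from generalized cross-polyhedra?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Sankaranarayanan proved that trivially lifted cuts from generalized cross-polyhedra approximate those from all maximal $b+\mathbb Z^n$ free sets within the factor $(s4^{n-1}\mathrm{Flt}(n))^{n-1}$, where $s$ is the denominator of $b$ and $\mathrm{Flt}(n)$ is the flatness constant. We lower the factor to $s+2\,\mathrm{Flt}(n)\le s+4n$. Only cross-polyhedra with at most $n+1$ facets are needed, and their trivial liftings can be evaluated in polynomial time. For $n\ge6$, the new bound is optimal up to a factor $O(\log n)$ for every $s$. If also $s\ge 4n$, the best factor for replacing one free set by one cross-polyhedron is exactly $s+1$, and the best factor for the closure is $s+1$ up to a relative error exponentially small in $n$.

## 1. Introduction

Fix $b\in\mathbb R^n\setminus\mathbb Z^n$ and put $S=b+\mathbb Z^n$. We are concerned with cutting planes for the mixed-integer corner polyhedra
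$$X(R,P)=\operatorname{conv}\{(\xi,y)\in\mathbb R^k_+\times\mathbb Z^\ell_+ : R\xi+Py\in S\},$$
where $R$ and $P$ are real matrices with columns $r_i$ and $p_i$.

By an *$S$-free set* we mean a closed convex set $B$ whose interior contains $0$ and misses $S$. Every such set lies in a maximal one [3]. Its gauge and the *trivial lifting* of its gauge are
$$\psi_B(r)=\inf\{\lambda>0:r\in\lambda B\},\qquad \widetilde\psi_B(p)=\min\Big\{1,\inf_{z\in\mathbb Z^n}\psi_B(p+z)\Big\}.$$
They give the following relaxation of $X(R,P)$:
$$H_B(R,P)=\Big\{(\xi,y)\ge0:\sum_i\psi_B(r_i)\xi_i+\sum_i\widetilde\psi_B(p_i)y_i\ge1\Big\}.$$

Let $M(R,P)$ be the intersection of these sets over all maximal $S$-free sets. Let $G(R,P)$ be the intersection over the subfamily $\mathcal G_b$ obtained from generalized cross-polyhedra (Definition 2.1). Thus $M(R,P)\subseteq G(R,P)$. We measure the loss in two ways:
$$\alpha(n,b)=\inf\{\alpha\ge1:\ G(R,P)\subseteq\tfrac1\alpha M(R,P)\text{ for all }R,P\},$$
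$$\kappa(n,b)=\inf\{\kappa\ge1:\ \text{every $S$-free set lies in $\kappa B$ for some }B\in\mathcal G_b\}.$$
The first quantity lets many cuts cooperate, while the second asks for a single cut. The closures are of blocking type, so it is multiplication by $1/\alpha$ that enlarges them.

The *denominator* of a rational $b$ is the least positive integer $s$ with $sb\in\mathbb Z^n$. The main approximation theorem of Basu and Sankaranarayanan [5] gives
$$\alpha(n,b)\le\kappa(n,b)\le\big(s\,4^{n-1}\,\mathrm{Flt}(n)\big)^{n-1}.\tag{1.1}$$
Wang and Xue [12, Theorem 1.1] recently proved $\mathrm{Flt}(n)\le 2n/(n+1)^{1/n}$. Even with this estimate, the right side of (1.1) is $s^{n-1}2^{\Theta(n^2)}$.

**Question 1.1.** How do $\alpha(n,b)$ and $\kappa(n,b)$ actually grow with $n$ and $s$?

### 1.1. Summary of results

**1.** The dimension and the denominator contribute additively.

**Theorem 1.2.** *Let $b\in\mathbb Q^n\setminus\mathbb Z^n$ have denominator $s$. Let $q$ be the least integer with $q\equiv1\pmod s$ and $q\ge2\,\mathrm{Flt}(n)$. Then*
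$$\alpha(n,b)\le\kappa(n,b)\le q<s+2\,\mathrm{Flt}(n).$$
*This remains true if $\mathcal G_b$ is restricted to its members with at most $n+1$ facets.*

**2.** For the sets used in Theorem 1.2, the trivial lifting can be evaluated in polynomial time when $n$ is part of the input (Proposition 3.1). The procedure given in [5] for the whole family takes $O(n2^n)$ steps.

**3.** The denominator term is necessary, and so is the dimension term up to a logarithm.

**Theorem 1.3.** *Let $n\ge6$. If $b\in\mathbb Q^n\setminus\mathbb Z^n$ has denominator $s$, then*
$$\kappa(n,b)\ge s+1\qquad\text{and}\qquad\alpha(n,b)\ge(1-n2^{3-n})(s+1).$$
*If $b\notin\mathbb Q^n$, both quantities are infinite.*

**Theorem 1.4.** *There is an absolute constant $c>0$ such that $\alpha(n,b)\ge cn/\log n$ for all $n\ge2$ and all $b\in\mathbb Q^n\setminus\mathbb Z^n$.*

Combining these theorems with $\mathrm{Flt}(n)\le2n$ gives our answer to Question 1.1.

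**Corollary 1.5.** *There is an absolute constant $c'>0$ such that, for $n\ge6$ and $b$ of denominator $s\ge2$,*
$$c'\Big(s+\frac n{\log n}\Big)\le\alpha(n,b)\le\kappa(n,b)<s+4n.$$
*If moreover $s\ge4n$, then $\kappa(n,b)=s+1$ and $(1-n2^{3-n})(s+1)\le\alpha(n,b)\le s+1$.*

### 1.2. Discussion

Two observations lead to Theorem 1.2. First, $qS\subseteq S$ whenever $q\equiv1\pmod s$. Hence one shrinking by $q$ makes all lattice sections of a free set thin, including those that miss the origin. Second, a set with thin sections fits into a simplicial cross-polyhedron with no further shrinking. The induction maintains a fixed amount of slack, and each new facet restores the slack that the step consumed.

Theorems 1.2–1.4 do not depend on [12], which only serves to replace $2\,\mathrm{Flt}(n)$ by $4n$. A gap of at most $O(\log n)$ remains when $s=o(n)$, and Theorem 1.3 does not cover $n\le5$. We do not address how to select cuts for a given instance.

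In [5], $s$ is described as the largest denominator of a coordinate of $b$. That number is not invariant under unimodular maps, and we read (1.1) with the common denominator, as in [2]. Theorem 1.3 shows that this reading is needed. If the coordinates of $b$ are reciprocals of $n\ge 6$ distinct primes in $[p/2,p]$, then $\alpha(n,b)\ge\frac14(p/2)^n$, which is not $O(p^{n-1})$.

### 1.3. Related literature

Generalized cross-polyhedra arise from the coproduct construction of Averkov and Basu [1] and Basu and Paat [4].

Besides [5], the closest work is that of Averkov, Basu and Paat [2, Theorem 3]. They obtain the factor $s4^{n-1}\mathrm{Flt}(n)$ for the family of *all* lattice-free polyhedra with at most $n+1$ facets, and show that $n$ facets give no finite factor. Theorem 1.2 therefore also improves their bound from exponential to linear in $n$, and its number of facets is optimal.

We take from [2, 5] the method of slicing along a flat direction, extending inequalities by separation and building a pyramid. For Theorem 1.3 we borrow the idea of placing long thin sets over the vertices of a cube. Dash, Dobbs, Günlük, Nowicki and Świrszcz [6] used it to construct lattice-free sets that cannot be covered by few splits. The proof of Theorem 1.4 combines a discretization and volume argument in the spirit of Gluskin [8] with the mean value theorem of Siegel and Rogers [10, 11]. Efficient trivial lifting in two dimensions was studied by Fukasawa, Poirrier and Xavier [7].

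### 1.4. Outline

Section 2 proves Theorem 1.2. Section 3 gives the lifting algorithm. Section 4 proves Theorems 1.3 and 1.4.

## 2. Approximation by generalized cross-polyhedra

A *unimodular map* is an affine map of $\mathbb R^n$ that carries $\mathbb Z^n$ onto itself.

**Definition 2.1** ([5]). A *generalized cross-polytope* in $\mathbb R$ is an interval $I_1=[a,a+1]$ with $a\in\mathbb Z$. For $m\ge2$, take a generalized cross-polytope $B\subseteq\mathbb R^{m-1}$, a point $c\in B$, and numbers $\gamma\in\mathbb R$ and $\mu\in(0,1)$. Put $I_m=[\lfloor\gamma\rfloor,\lfloor\gamma\rfloor+1]$. The convex hull of
$$\Big(c+\tfrac1\mu(B-c)\Big)\times\{\gamma\}\qquad\text{and}\qquad\{c\}\times\Big(\gamma+\tfrac1{1-\mu}(I_m-\gamma)\Big)$$
is a generalized cross-polytope in $\mathbb R^m$.

A *generalized cross-polyhedron* in $\mathbb R^n$ is a unimodular image of $X\times\mathbb R^{n-m}$, where $1\le m\le n$ and $X\subseteq\mathbb R^m$ is a generalized cross-polytope. The family $\mathcal G_b$ consists of the sets $b+G$, where $G$ is a generalized cross-polyhedron with $-b\in\operatorname{int}G$.

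Unimodular images are included here as they are in the parametrization and the proofs of [5]. The members of $\mathcal G_b$ are maximal $S$-free sets [1, 4, 5].

**Lemma 2.2.** *Every interior point $x$ of a generalized cross-polytope $X\subseteq\mathbb R^m$ satisfies $x_i\in\operatorname{int}I_i$ for some $i$. Consequently, the interior of each $B\in\mathcal G_b$ is covered by at most $n$ open splits*
$$\{v:a<u\cdot(v-b)<a+1\},\qquad u\in\mathbb Z^n\setminus\{0\},\ a\in\mathbb Z.$$

*Proof.* The case $m=1$ is clear. For $m\ge 2$, use the notation of Definition 2.1. The section of $X$ at height $t$, when nonempty, is $c+\rho(t)(B-c)$. Here $\rho(\gamma)=1/\mu$, and $\rho$ decreases linearly away from $\gamma$, with value $1$ at each endpoint of $I_m$ other than $\gamma$. If $\gamma$ is an endpoint of $I_m$, then $X$ has no interior point at height at most $\gamma$.

Thus an interior point $(x',t)$ with $t\notin\operatorname{int}I_m$ has $\rho(t)\le1$. Since $c\in B$, this gives $x'\in\operatorname{int}B$, and induction applies. ∎

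The *lattice width* of a nonempty open convex set $K\subseteq\mathbb R^n$ is
$$w(K)=\inf_{u\in\mathbb Z^n\setminus\{0\}}\Big(\sup_{x\in K}u\cdot x-\inf_{x\in K}u\cdot x\Big).$$
Since $K$ contains a ball, only finitely many $u$ give a width below any given bound. So a finite lattice width is attained, by a primitive vector.

The flatness constant $\mathrm{Flt}(n)$ is the supremum of $w(K)$ over all such $K$ with $K\cap\mathbb Z^n=\emptyset$; see [9]. By the preceding finiteness remark, allowing unbounded $K$ does not change it. Taking cylinders shows that it is nondecreasing in $n$.

The goal of this section is the following containment.

**Theorem 2.3.** *Let $b$ and $q$ be as in Theorem 1.2. For every $S$-free set $L$ there is $B\in\mathcal G_b$ with at most $n+1$ facets such that $L\subseteq qB$.*

*Proof of Theorem 1.2.* If $L\subseteq\kappa B$ with $\kappa\ge1$, then $\psi_B\le\kappa\psi_L$ and $\widetilde\psi_B\le\kappa\widetilde\psi_L$. Hence $H_B(R,P)\subseteq\frac1\kappa H_L(R,P)$, which shows $\alpha(n,b)\le\kappa(n,b)$. Theorem 2.3 gives $\kappa(n,b)\le q$. Both steps apply equally to the restricted family. Finally, minimality of $q$ gives $q-s<2\,\mathrm{Flt}(n)$. ∎

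We prepare for the proof of Theorem 2.3 with a definition and three statements. A *lattice subspace* is the affine hull $F$ of a nonempty subset of $\mathbb Z^n$. Lattice widths inside $F$ refer to $F\cap\mathbb Z^n$.

**Definition 2.4.** A nonempty open convex set $K\subseteq\mathbb R^n$ is *thin* if $K\cap\mathbb Z^n=\emptyset$ and every nonempty section of $K$ by a lattice subspace of positive dimension, including $\mathbb R^n$, has lattice width at most $1/2$.

**Lemma 2.5.** *If $L$ is $S$-free, then $K=\frac1q\operatorname{int}L-b$ is thin.*

*Proof.* As $q\equiv1\pmod s$, we have $qb+\mathbb Z^n=S$. So $qK=\operatorname{int}L-qb$ contains no integer point, and neither does $K$.

Let $F$ be a lattice subspace of positive dimension that meets $K$. Then $qF$ is a lattice subspace parallel to $F$, and $q(K\cap F)$ is a relatively open convex subset of $qF$ without integer points. Its lattice width is at most $\mathrm{Flt}(n)$. Therefore $K\cap F$ has lattice width at most $\mathrm{Flt}(n)/q\le1/2$. ∎

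**Lemma 2.6.** *Let $K$ be open and convex, and let $t$ be a coordinate that vanishes somewhere on $K$. If an affine function $f$ is nonnegative on $K\cap\{t=0\}$, then $f+ht\ge0$ on $K$ for some $h\in\mathbb R$.*

*Proof.* The image of $K$ under $(t,f)$ is a convex subset of the plane that misses the ray $\{0\}\times(-\infty,0)$. Separation gives $(h_1,h_2)\ne0$ with $h_2\ge0$ and $h_1t+h_2f\ge0$ on $K$. Since $t$ takes both signs on $K$, we have $h_2>0$. ∎

**Proposition 2.7.** *Let $K\subseteq\mathbb R^n$ be thin. After a unimodular change of coordinates, there are $1\le m\le n$ and an $m$-simplex $\Delta\subseteq\mathbb R^m$, with barycentric coordinate functions $\lambda_0,\dots,\lambda_m$, such that:*

(a) *$\Delta$ contains $[0,1]^m$ and is a unimodular image of a generalized cross-polytope.*

(b) *$\Delta=\{x:(I-N)x\le\mathbf 1,\ d\cdot x\ge0\}$, where $N\ge0$ is strictly upper triangular and $d\ge0$.*

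(c) *There are $\sigma_0,\dots,\sigma_m\ge0$ with sum $1/2$ such that $\lambda_j(x_1,\dots,x_m)\ge\sigma_j$ on $K$ for every $j$. In particular, $K\subseteq\Delta\times\mathbb R^{n-m}$.*

*Proof.* In (c) it suffices to find nonnegative lower bounds with sum at least $1/2$, since they can be decreased. We use induction on $n$. Choose coordinates so that one coordinate $t$ has width at most $1/2$ on $K$.

Suppose first that $t$ takes no integer value on $K$. This is always so when $n=1$. We may assume that $t=x_1$ and $0<x_1<1$ on $K$. Then $\Delta=[0,1]$ works, because $\inf_Kx_1+\inf_K(1-x_1)\ge1/2$.

Otherwise, translate so that $K$ meets $\{t=0\}$. This section is thin in $\mathbb R^{n-1}$. Apply the induction hypothesis to it, and extend the resulting change of coordinates by leaving $t$ fixed. We obtain $\Delta$, $\lambda_j$ and $\sigma_j$ with $m\le n-1$. Write $x=(x_1,\dots,x_m)$.

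*Step 1: extend and tilt the facets.* Lemma 2.6 gives numbers $h_j$ with
$$\lambda_j(x)+h_jt\ge\sigma_j\quad\text{on }K.$$
Replacing $t$ by $-t$ if necessary, assume that $h:=\sum_jh_j\ge0$. Let $(-a,a')$ be the range of $t$ on $K$, so that $a,a'>0$ and $a+a'\le1/2$. Put
$$A=\max\{1,h\},\qquad\delta=A-h\in[0,1],\qquad g_j=h_j+2\delta\sigma_j.$$
Then $\sum_jg_j=A$. The affine functions
$$f_j=\lambda_j(x)+g_jt\quad(0\le j\le m),\qquad f_{m+1}=A(1-t)$$
therefore have constant sum $1+A$. On $K$ they satisfy
$$f_j\ge\sigma_j(1-2\delta a)\ge0\quad(0\le j\le m),\qquad f_{m+1}\ge A(1-a')\ge0.$$
Since $\delta\le A$, the sum of these lower bounds is
$$\tfrac12-\delta a+A(1-a')\ \ge\ \tfrac12+A(1-a-a')\ \ge\ \tfrac12(1+A).\tag{2.1}$$

*Step 2: shear.* Let $v\in\mathbb R^m$ be the point with barycentric coordinates $g_j/A$, some of which may be negative. Because $A\ge1$, there is $z\in\mathbb Z^m$ with
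$$c:=v+z/A\in[0,1]^m\subseteq\Delta.$$
Make the unimodular substitution $x=\tilde x+tz$. As $\lambda_j$ is affine,
$$f_j=\lambda_j(\tilde x+tz)+At\,\lambda_j(v)=\lambda_j(\tilde x)+At\,\lambda_j(c)\qquad(0\le j\le m).\tag{2.2}$$

*Step 3: identify the new simplex.* Let $\Delta'=\{(\tilde x,t):f_0,\dots,f_{m+1}\ge0\}$. Summing (2.2) shows that $-1/A\le t\le1$ on $\Delta'$. By (2.2), the section at such a height $t$ is $c+(1+At)(\Delta-c)$. So $\Delta'$ is the simplex with apex $(c,-1/A)$ and base $c+(1+A)(\Delta-c)$ at height $1$. It contains $\Delta\times[0,1]$, and hence the unit cube.

In the coordinate $1-t$, the base lies at height $0$ and the apex at height $1+1/A$. This is the construction of Definition 2.1 applied to $\Delta$ and $c$, with $\gamma=0$ and $\mu=1/(1+A)$. That construction commutes with unimodular maps of the first $m$ coordinates, so (a) holds for $\Delta'$.

By (2.2), each old inequality $\lambda_j\ge0$ acquires a nonnegative coefficient on $t$, and the new inequality is $t\le1$. Taking $t$ as coordinate $m+1$ gives (b).

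Finally, the functions $f_j/(1+A)$ define the facets of $\Delta'$ and sum to $1$. They are therefore its barycentric coordinates, and (2.1) gives (c). ∎

*Proof of Theorem 2.3.* By Lemma 2.5 and Proposition 2.7, the open set $K=\frac1q\operatorname{int}L-b$ lies in a generalized cross-polyhedron $G$ with at most $n+1$ facets. Since $-b\in K$, the set $B=b+G$ belongs to $\mathcal G_b$. Taking closures gives $L\subseteq qB$. ∎

## 3. An algorithm for the trivial lifting

By Proposition 2.7(b), a linear unimodular change of coordinates puts the set $B$ of Theorem 2.3 in the form $B_0\times\mathbb R^{n-m}$, where
$$B_0=\{x\in\mathbb R^m:(I-N)x\le h,\ d\cdot x\ge-h_0\}\tag{3.1}$$
and $h_0,h_1,\dots,h_m>0$. The simplex $B_0$ contains a translate of the unit cube. The gauge is a maximum of $m+1$ linear functions, and the last $n-m$ coordinates affect neither it nor its trivial lifting.

The sign pattern in (3.1) allows the standard greatest-element argument for monotone systems.

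**Proposition 3.1.** *Given the change of coordinates and (3.1), one can compute $\widetilde\psi_B(p)$ with $O\big(n^2+m^2\sum_{k=1}^m\log(2+h_k)\big)$ arithmetic operations, comparisons and roundings.*

*Proof.* Change coordinates and discard the last $n-m$ of them. Let $\tau^*=\min\{\psi_{B_0}(x):x\in p+\mathbb Z^m\}$. The minimum exists because $B_0$ is bounded. It is at most $1$ because $B_0$ contains a translate of the unit cube. Thus $\tau^*=\widetilde\psi_B(p)$.

For $\tau\in\mathbb R$, define $x(\tau)$ in the order $k=m,\dots,1$, by letting $x_k(\tau)$ be the largest element of $p_k+\mathbb Z$ with
$$x_k(\tau)\le\tau h_k+\sum_{i>k}N_{ki}x_i(\tau).\tag{3.2}$$
Since $N\ge0$, every $x\in p+\mathbb Z^m$ with $(I-N)x\le\tau h$ satisfies $x\le x(\tau)$. Since $d\ge0$, it follows that $\tau^*\le\tau$ if and only if $d\cdot x(\tau)\ge-\tau h_0$. In particular, $x(\tau^*)$ is a minimizer. The same computation with strict inequalities throughout decides whether $\tau^*<\tau$, in $O(m^2)$ operations.

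Suppose that $x_i(\tau^*)$ is known for $i>k$. As $0\le\tau^*\le1$, there are at most $h_k+2$ candidates for $x_k(\tau^*)$. A candidate satisfies (3.2) at $\tau^*$ exactly when $\tau^*$ is at least a known threshold, which the strict test decides. Binary search therefore finds $x_k(\tau^*)$ with $O(\log(2+h_k))$ tests. When all coordinates are known, return $\psi_{B_0}(x(\tau^*))$. ∎

For rational input, all numbers in this procedure have polynomial encoding length.

## 4. Limitations of generalized cross-polyhedra: proofs of Theorems 1.3 and 1.4

Neither $\alpha(n,b)$ nor $\kappa(n,b)$ changes when $b$ is replaced by its image under a unimodular map.

For $n\ge2$, every $b$ of denominator $s$ can be mapped in this way to $e_n/s$. Indeed, first map $b$ to $(g/s)e_1$ with $\gcd(g,s)=1$. Choose $g'$ with $gg'\equiv1\pmod s$. Add $g'$ times the first coordinate to the last, and then subtract $g$ times the last coordinate from the first. The result is $e_n/s$ modulo $\mathbb Z^n$.

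Both lower bounds for the closure use only continuous variables, through the following lemma.

**Lemma 4.1.** *Let $r_1,\dots,r_k\in\mathbb R^n$ and $\lambda,\theta>0$. Suppose that $\operatorname{conv}\{0,\lambda r_1,\dots,\lambda r_k\}$ misses $S$. Then this set lies in a maximal $S$-free set. If in addition $\frac1k\sum_j\psi_B(r_j)\ge\theta$ for all $B\in\mathcal G_b$, then $\alpha(n,b)\ge\lambda\theta$.*

*Proof.* The convex hull is compact and $S$ is closed. So a small closed neighborhood of the hull is $S$-free, and it lies in a maximal $S$-free set $L$. We have $\psi_L(r_j)\le1/\lambda$.

The point with $\xi_j=1/(k\theta)$ for all $j$ and $y=0$ lies in $G(R,P)$. Its multiple by $\alpha$ can lie in $H_L(R,P)$ only if $\alpha\ge\lambda\theta$. ∎

### 4.1. Dependence on the denominator

*Proof of Theorem 1.3.* Let $u_0\in\mathbb Z^n$ be primitive, and suppose that $u_0\cdot b$ has fractional part $\beta\in(0,1)$. We show that
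$$\kappa(n,b)\ge1+1/\beta,\qquad\alpha(n,b)\ge(1-n2^{3-n})(1+1/\beta).\tag{4.1}$$
This suffices. For rational $b$, the normal form above allows $\beta=1/s$. If, say, $b_1$ is irrational, the vectors $u_0=(k,1,0,\dots,0)$ give arbitrarily small $\beta>0$.

After a unimodular change, assume that $b_n=\beta$. Use coordinates $(y,x_1,x_2,t)\in\mathbb R^{n-3}\times\mathbb R^3$. List the points of $\{0,1\}^{n-3}$ as $y^1,\dots,y^J$, where $J=2^{n-3}$. For a large integer $T$, put
$$v_{kj}=b+(y^k,\ j,\ kj+\tfrac12,\ 0),\qquad1\le k\le J,\quad1\le j\le T.$$
Let $V$ be the convex hull of these $JT$ points.

*The set $V$ misses $S$.* An integer point of $V-b$ would have $y=y^k$ for some $k$. As $y^k$ is a vertex of the cube, the point would be a convex combination of the $v_{kj}-b$ with this $k$. It would then satisfy $x_2-kx_1=1/2$, which is impossible.

Fix $1\le\lambda<1+1/\beta$. On $C=\operatorname{conv}(\{0\}\cup\lambda V)$ we have $0\le t<1+\beta$. So a point of $C\cap S$ has $t=\beta$. The section of $C$ at that height is $V$. Hence $C\cap S=\emptyset$.

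*An open split contains at most $T+J$ of the points.* Let its normal be $u=(u_y,u_1,u_2,u_t)\in\mathbb Z^n$. Then
$$u\cdot(v_{kj}-b)=u_y\cdot y^k+j(u_1+ku_2)+u_2/2.$$
If $u_2=0$, all these values are integers, and the split contains none of the points. Otherwise $u_1+ku_2=0$ for at most one $k$. For every other $k$, distinct $j$ give values that differ by nonzero integers, so at most one of them lies in an open unit interval. This proves the claim.

By Lemma 2.2, for every $B\in\mathcal G_b$ at least a fraction
$$\theta=1-\frac nJ-\frac nT$$
of the points $v_{kj}$ lie outside $\operatorname{int}B$, and so have $\psi_B(v_{kj})\ge1$. Since $n\ge6$, we have $\theta>0$ for large $T$. Lemma 4.1 gives $\alpha(n,b)\ge\lambda\theta$.

Lemma 4.1 also gives an $S$-free set $L\supseteq C$. If $L\subseteq\kappa B$ with $B\in\mathcal G_b$, then $\psi_B(v_{kj})\le\kappa/\lambda$ for all $k,j$, and therefore $\kappa\ge\lambda$. Letting $T\to\infty$ and $\lambda\to1+1/\beta$ proves (4.1). ∎

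### 4.2. Dependence on the dimension

We take the columns of $R$ from a random lattice and show that no cross-polyhedron has small average gauge on them. It is convenient to work with a larger class of polytopes that is closed under coordinate projections.

**Definition 4.2.** A *stack* in $\mathbb R^w$ with *lengths* $d_1,\dots,d_w>0$ is a polytope $Q_w$ obtained from the point $Q_0=\mathbb R^0$ by the steps
$$Q_k=\operatorname{conv}\big((Q_{k-1}\times\{\gamma_k\})\cup(\{c_k\}\times J_k)\big),$$
where $c_k\in Q_{k-1}$ and $J_k$ is a closed interval of length $d_k$ containing $\gamma_k$.

Translates and positive dilates of stacks are stacks. Three further facts follow by induction.

1. A generalized cross-polytope is a stack with $\sum_k1/d_k=1$. Each step of Definition 2.1 divides the old lengths by $\mu$ and appends the length $1/(1-\mu)$.
2. The projection $Q^I$ of a stack $Q$ onto a set $I$ of coordinates is a stack with lengths $(d_k)_{k\in I}$. A step with $k\notin I$ leaves the projection unchanged, because $c_k\in Q_{k-1}$.
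3. A stack has volume $d_1\cdots d_w/w!$. Each step forms two pyramids over $Q_{k-1}$, possibly one degenerate, of total height $d_k$.

Let $\mathcal X_w$ be the set of $w\times n$ matrices whose columns satisfy $x_j\in m_j(Q-Q)$, for some stack $Q\subseteq\mathbb R^w$ with all lengths at most $w$ and some positive integers $m_j$ with $\sum_jm_j\le2n$.

**Lemma 4.3.** *For $1\le w\le n$, the set $\mathcal X_w$ lies in a compact set $\mathcal Y_w\subseteq\mathbb R^{w\times n}$ of volume at most $C_0^{wn}$, where $C_0=8000e^3$.*

*Proof.* All stacks in this proof have lengths at most $w$. Let $E=[-\frac12,\frac12]^w$. Adding a segment to a convex body increases its volume by the length of the segment times the volume of the projection along it. Applying this in each coordinate direction, and using facts 2 and 3, we get
$$\operatorname{vol}(Q+4E)=\sum_I4^{w-|I|}\operatorname{vol}(Q^I)\le\sum_{k=0}^w\binom wk4^{w-k}\frac{w^k}{k!}\le(5e)^w.$$
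Consequently
$$|\mathbb Z^w\cap(Q+3E)|\le(5e)^w.\tag{4.2}$$

Translate each stack so that all $\gamma_k=0$, which does not change $Q-Q$. Then $Q$ is the convex hull of the points $p_k^\pm=c_k+t_k^\pm e_k$, where $-w\le t_k^-\le0\le t_k^+\le w$. Here $c_1=0$, and for $k>1$ the point $c_k$ lies in the convex hull of the $p_i^\pm$ with $i<k$. In particular, the $k$th coordinate of $c_k$ is zero.

The *code* of $Q$ is the sequence of triples $(c_k,t_k^-,t_k^+)$ with all entries rounded to a nearest integer. Suppose that the codes of $Q$ and $Q'$ agree in their first $k-1$ triples. Then their corresponding points $p_i^\pm$, $i<k$, differ by vectors in $2E$. Hence the rounding of the point $c_k$ of $Q$ lies in $Q'+3E$.

By (4.2), an initial part of a code has at most $(5e)^w(w+1)^2\le(20e)^w$ extensions by one triple. So there are at most $(20e)^{w^2}$ codes.

Fix one stack $Q'$ for each code. Every stack $Q$ with that code lies in $Q'+2E$. By (4.2), this set is covered by at most $(5e)^w$ translates of $E$. Thus $Q-Q$ lies in a union of at most $(5e)^{2w}$ translates of $2E$ that depends only on the code. This union has volume at most $(50e^2)^w$.

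There are $\binom{2n}n\le4^n$ choices of $(m_j)$, and each has $\prod_jm_j\le2^n$. Therefore $\mathcal X_w$ lies in a compact set of volume at most
$$(20e)^{w^2}\cdot4^n\cdot2^{wn}(50e^2)^{wn}\le(8000e^3)^{wn}.\qquad∎$$

We use the mean value theorem of Siegel and Rogers [10, 11] in the following form. Let $\Gamma\subseteq\mathbb R^n$ be a random lattice of determinant one, drawn from the invariant probability measure. Let $1\le w\le n-1$, and let $Y\subseteq(\mathbb R^n)^w$ be a Borel set. Then the expected number of linearly independent $w$-tuples of vectors of $\Gamma$ that lie in $Y$ equals $\operatorname{vol}Y$. By uniqueness of the invariant measure, the dual lattice $\Gamma^*$ has the same distribution as $\Gamma$.

*Proof of Theorem 1.4.* Let $s$ be the denominator of $b$, and put
$$D=2+\ln n,\qquad\theta=\frac1{2C_0D},\qquad\lambda=\frac n{4e},\qquad\Sigma=\operatorname{conv}\{0,e_1,\dots,e_n\}.$$

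*Step 1: choose the lattice.* Consider the following two properties of $\Gamma$.

(i) For every $1\le w\le n-1$, no matrix in $\theta D\,\mathcal Y_w$ has rows that are linearly independent vectors of $\Gamma$.

(ii) The simplex $s\lambda\Sigma$ contains fewer than $2(s/4)^n$ nonzero points of $\Gamma^*$.

By Lemma 4.3 and the mean value theorem, (i) fails with probability at most $\sum_{w\ge1}2^{-wn}\le1/3$. The simplex in (ii) has volume $(s\lambda)^n/n!\le(s/4)^n$, so (ii) fails with probability at most $1/2$ by Markov's inequality.

Fix $\Gamma$ with both properties. Write $\Gamma=R^{\mathsf T}\mathbb Z^n$, so that $\Gamma^*=R^{-1}\mathbb Z^n$, and let $r_1,\dots,r_n$ be the columns of $R$.

*Step 2: choose the coset.* By (ii), the simplex $\lambda R\Sigma$ contains fewer than $2(s/4)^n$ nonzero points of $\frac1s\mathbb Z^n$. The number of cosets of $\mathbb Z^n$ with denominator exactly $s$ is
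$$s^n\prod_{p\mid s}(1-p^{-n})\ge\frac{s^n}{\zeta(2)}>2(s/4)^n,$$
where the product is over primes. One of these cosets therefore misses $\lambda R\Sigma$. Since $\alpha(n,b)$ depends only on $n$ and $s$, we may assume that this coset is $S$.

*Step 3: bound the average gauge.* Let $B\in\mathcal G_b$. By fact 1, a linear unimodular image of $B$ is a cylinder over a stack in some $\mathbb R^m$ with $\sum_k1/d_k=1$. Order the lengths as $d_{(1)}\le\dots\le d_{(m)}$.

Some $w\le\min\{m,n-1\}$ satisfies $d_{(w)}\le wD$. Otherwise, bounding a possible $n$th term by $1/d_{(1)}<1/D$, we would have
$$1=\sum_k\frac1{d_k}<\frac1D\Big(1+\sum_{i=1}^{n-1}\frac1i\Big)\le1.$$

Project onto the coordinates of the $w$ smallest lengths. By fact 2, we obtain an integer $w\times n$ matrix $W$ of rank $w$ with $WB=DQ$, where $Q$ is a stack with all lengths at most $w$.

Suppose that $\sum_j\psi_B(r_j)\le\theta n$, and put $m_j=\lfloor\psi_B(r_j)/\theta\rfloor+1$. Then $\sum_jm_j\le2n$ and $r_j\in\theta m_jB$. Since $0\in B$, it follows that $Wr_j\in\theta D\,m_j(Q-Q)$. Thus $WR\in\theta D\,\mathcal Y_w$. But the rows of $WR$ are linearly independent vectors of $\Gamma$, contrary to (i).

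Hence $\frac1n\sum_j\psi_B(r_j)>\theta$ for every $B\in\mathcal G_b$. Lemma 4.1 now gives
$$\alpha(n,b)\ge\lambda\theta=\frac n{8eC_0(2+\ln n)}.\qquad∎$$
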